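\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bE}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title[Operations Characterizing Laplace and Stable Distributions]{On Monotone Operations that Characterize Laplace and Symmetric Stable Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

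\begin{abstract}
Koirala showed that an operation on characteristic functions proposed by M.~Kac in the \emph{Scottish Book} fails to characterize the Laplace distributions. We ask whether any operation does, and likewise for the symmetric stable and Linnik families of index $\alpha$. The operations considered act on positive characteristic functions, preserve the family, and are continuous, symmetric and nondecreasing, with unit $1$. We prove that a characterizing operation exists if and only if $\alpha>1/2$. For the Laplace family, every real-analytic or associative operation fails. However, explicit and arbitrarily small perturbations of Kac's operation, smooth on the open unit square, succeed with no divisibility assumption on the factors.
\end{abstract}

\maketitle

\section{Introduction}

By the Cram\'er--L\'evy theorem \cite{Cra36}, a product of two characteristic functions is Gaussian only if both factors are. In 1938, M.~Kac proposed the following analog for Laplace distributions \cite[Problem 178]{Mau15}.

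\begin{problem}\label{prob}
Let $\Phi(x,y)=(x^{-1}+y^{-1}-1)^{-1}$. Show that characteristic functions $f_1,f_2$ with $\Phi(f_1(\xi),f_2(\xi))=(1+\xi^2)^{-1}$ are both of the form $(1+a\xi^2)^{-1}$.
\end{problem}

Koirala \cite[Proposition 2.2]{Koi26} disproved this, even for positive $f_1,f_2$. He recovered the conclusion for symmetric geometrically infinitely divisible factors. Under a similar hypothesis on the factors, he also characterized the symmetric stable and generalized Linnik families \cite[Theorems 3.4 and 4.5, Examples 4.7 and 4.8]{Koi26}. He then asked when an operation characterizes a family without any such hypothesis \cite[Question 4.14]{Koi26}. We address the existence side of that question.

\begin{question}\label{q}
For which of these families can the hypothesis on the factors be removed by choosing a different operation?
\end{question}

Throughout, $0<\alpha\le2$, and $L:[0,\infty)\to(0,1]$ is the Laplace transform of a probability measure on $(0,\infty)$ with finite mean. We consider the scale family
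\[
\cM=\cM_{L,\alpha}=\{L(a|\xi|^\alpha):a\ge0\}.
\]
The choice $L(s)=e^{-s}$ gives the symmetric stable laws. The choice $L(s)=(1+s)^{-1}$ gives the Linnik laws, which are the Laplace laws when $\alpha=2$, and $L(s)=(1+s)^{-\beta}$ gives the generalized Linnik laws.

\begin{definition}
A map $\Phi:(0,1]^2\to(0,1]$ is an \emph{admissible operation} if it is continuous, symmetric and nondecreasing in each variable, if $\Phi(x,1)=x$, and if
\[
f_1,f_2\in\cM\quad\Longrightarrow\quad\Phi(f_1,f_2)\in\cM.
\]
It \emph{characterizes} $\cM$ if the converse implication holds for all characteristic functions $f_1,f_2$ with values in $(0,1]$.
\end{definition}

The displayed implication says exactly that $H(a,b)=L^{-1}(\Phi(L(a),L(b)))$ is homogeneous of degree one. Hence every admissible operation has the form
\begin{equation}\label{normal}
\Phi_h(x,y)=L\bigl(H(L^{-1}(x),L^{-1}(y))\bigr),\qquad H(a,b)=(a+b)\,h\Bigl(\frac a{a+b}\Bigr),
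\end{equation}
with $H(0,0)=0$. We call $h:[0,1]\to(0,\infty)$ its \emph{profile}. Kac's operation has $h\equiv1$, and the operations for the stable and generalized Linnik families in \cite{Koi26} have $H=(a^{2/\alpha}+b^{2/\alpha})^{\alpha/2}$. Convex profiles give the Archimax copulas \cite{CFG00} generated by $L$. Regularity of $\Phi_h$ always refers to the open square $(0,1)^2$, and is the same as regularity of $h$ on $(0,1)$. For noninteger $r$, $C^r$ denotes the H\"older class.

Our first theorem answers Question~\ref{q} for admissible operations.

\begin{theorem}\label{thmA}
Let $L$ and $\alpha$ be as above.
\begin{enumerate}
\item Some admissible operation characterizes $\cM_{L,\alpha}$ if and only if $\alpha>\frac12$. For each $r$ with $1\le r<\alpha+\frac12$, it can be taken strictly increasing and of class $C^r$.
\item Some admissible operation with convex profile characterizes $\cM_{L,\alpha}$ if and only if $\alpha>1$.
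\item If $\alpha<2$, then no admissible operation that is associative or of class $C^3$ characterizes $\cM_{L,\alpha}$.
\end{enumerate}
\end{theorem}

In this sense the Cauchy laws have a Cram\'er--L\'evy theorem, while the symmetric $\frac12$-stable laws have none. The second theorem shows how Problem~\ref{prob} can be repaired.

\begin{theorem}\label{thmB}
Let $\cM$ be the Laplace family, so that $L(s)=(1+s)^{-1}$ and $\alpha=2$.
\begin{enumerate}
\item No admissible operation that is associative or real-analytic characterizes $\cM$.
\item Let $\nu_k=2^k\pi$, and let $c_k\in\R$ satisfy $\sum_{k\ge1}|c_k|\nu_k\le\frac12$ and $\sum_{k\ge1}|c_k|\nu_k^n<\infty$ for all $n$. Then
\begin{equation}\label{lac}
h(t)=1+\sum_{k\ge1}c_k\bigl(1-\cos(\nu_kt)\bigr)
\end{equation}
is the profile of a strictly increasing admissible operation of class $C^\infty$. This operation characterizes $\cM$ if and only if $\limsup_k|c_k|^{1/2^k}=1$.
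\end{enumerate}
\end{theorem}

For example, take $c_k=\varepsilon2^{-k^2}$. Then $\varepsilon=0$ gives Kac's operation, and his assertion, for positive factors, is true for every $0<\varepsilon\le\frac18$.

The note has three parts. In Section~\ref{sec2} we construct the counterexamples. The main tool is a reparametrization of Lipschitz loops with Fourier decay $|x|^{-3/2}$, which has no logarithmic loss and so covers $\alpha=\frac12$. In Section~\ref{sec3} we obtain the positive statements of Theorem~\ref{thmA}, chiefly by counting. In Section~\ref{sec4} we prove Theorem~\ref{thmB}(2) and list some open questions.

Several methods are borrowed. Improving Fourier series by a change of variable goes back to Bohr and P\'al; see \cite{Leb90}. The idea of fixing a random change of variable one scale at a time by a discrepancy theorem is due to Kozma and Olevskii \cite{KO21}. We combine it with the recent solution of the Koml\'os conjecture \cite{GFL26,KL26}. Section~\ref{sec3} compares metric entropies in the manner of Vitushkin and Kolmogorov \cite{KT59}, using Maurey's sampling argument much as in \cite{Mak96}. The induction on moments in Section~\ref{sec4} is modeled on the Linnik--Zinger theory of $\alpha$-decompositions. For that theory and for general background, see \cite{LO77}.

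We write $\widehat v(x)=\int_\R e^{ix\xi}v(\xi)\,d\xi$. The constants $c,C>0$ may change from line to line.

\section{Counterexamples}\label{sec2}

Let $\Phi_h$ be admissible. A \emph{solution for $h$} is a pair of characteristic functions $f_1,f_2$ with values in $(0,1]$ such that $\Phi_h(f_1,f_2)=L(|\xi|^\alpha)$. Being real, both are even. For $\xi>0$ put
\[
a_j(\xi)=\frac{L^{-1}(f_j(\xi))}{\xi^\alpha},\qquad \tau=\frac{a_1}{a_1+a_2}.
\]
By \eqref{normal}, the equation reads $H(a_1,a_2)=1$. Equivalently,
\begin{equation}\label{curve}
h(\tau)=\frac1{a_1+a_2},\qquad\text{that is,}\qquad (a_1,a_2)=\gamma(\tau),\quad\text{where }\gamma(t)=\frac{(t,1-t)}{h(t)}.
\end{equation}

\begin{lemma}\label{reduce}
$\Phi_h$ characterizes $\cM$ if and only if $\tau$ is constant for every solution.
\end{lemma}

\begin{proof}
Since $\Phi_h(x,y)\le\min\{x,y\}$, the identity $\Phi_h(f_1,f_2)\equiv1$ forces $f_1=f_2\equiv1$. Every other element of $\cM$ is a dilate of $L(|\xi|^\alpha)$, so it suffices to consider solutions. A solution lies in $\cM\times\cM$ exactly when $a_1$ and $a_2$ are constant. By \eqref{curve}, this means that $\tau$ is constant.
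\end{proof}

\subsection{Moving along the level curve}

To produce a counterexample, we must move along $\gamma=(\gamma_1,\gamma_2)$ without destroying positive definiteness. We begin with the Laplace family.

\begin{proposition}\label{analytic}
If $h$ is real-analytic near some $t_0\in(0,1)$, then $\Phi_h$ does not characterize the Laplace family.
\end{proposition}

\begin{proof}
Put $\tau(\xi)=t_0+\varepsilon e^{-\xi^2}$, fix $j$, and let $D_\varepsilon(\xi)=1+\gamma_j(\tau(\xi))\xi^2$. It suffices to show that $1/D_\varepsilon$ is a characteristic function for small $\varepsilon>0$.

Let $b=\gamma_j(t_0)>0$ and fix $Y>b^{-1/2}$. For small $\varepsilon$, the function $D_\varepsilon$ is holomorphic on the strip $0\le\operatorname{Im}\xi\le Y$, and $|D_\varepsilon-D_0|\le C\varepsilon$ there. By Rouch\'e's theorem it has exactly one zero in the strip, which is simple and tends to $ib^{-1/2}$ as $\varepsilon\to0$. Since $D_\varepsilon(-\bar\xi)=\overline{D_\varepsilon(\xi)}$, this zero has the form $iy$ with $0<y<Y$, and $\kappa=i/D_\varepsilon'(iy)$ is real. Moreover $\kappa\to1/(2\sqrt b)$. For $x\ge0$, the residue theorem gives
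\[
\frac1{2\pi}\int_\R\frac{e^{ix\xi}}{D_\varepsilon(\xi)}\,d\xi=\kappa e^{-yx}+\frac1{2\pi}\int_{\R+iY}\frac{e^{ix\xi}}{D_\varepsilon(\xi)}\,d\xi .
\]
The last integral vanishes when $\varepsilon=0$, so its modulus is at most $C\varepsilon e^{-Yx}$. For small $\varepsilon$, the even function $1/D_\varepsilon$ therefore has a positive integrable Fourier transform. Since $D_\varepsilon(0)=1$, it is a characteristic function.
\end{proof}

When $\alpha<2$, the heavy tails leave room for much rougher perturbations. For continuous $v$ with compact support, set
\[
[v]_\alpha=\sup_{x\in\R}\,(1+|x|)^{1+\alpha}|\widehat v(x)|.
\]

\begin{lemma}\label{perturb}
Let $\alpha<2$ and $b>0$. There is $\delta>0$ such that $L\bigl((b+v(|\xi|))|\xi|^\alpha\bigr)$ is a characteristic function whenever $v$ is real, continuous, supported in $[1,2]$, and satisfies $[v]_\alpha\le\delta$.
\end{lemma}

\begin{proof}
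The symmetric $\alpha$-stable density is continuous, positive, and asymptotic to a positive multiple of $|x|^{-1-\alpha}$; see \cite{Zol86}. Taking a scale mixture, we find that $L(b|\xi|^\alpha)$ is the Fourier transform of a density $p(x)\ge c(1+|x|)^{-1-\alpha}$.

The convolution of $(1+|x|)^{-1-\alpha}$ with itself is at most $C(1+|x|)^{-1-\alpha}$, so $[vw]_\alpha\le C[v]_\alpha[w]_\alpha$. Also $\|v\|_\infty\le C[v]_\alpha$, and $[w]_\alpha\le C\|w\|_{C^3}$ for $w$ supported in $[\frac12,3]$. Let $\chi$ be smooth, supported in $[\frac12,3]$, and equal to $1$ on $[1,2]$. For small $\delta$,
\[
D(\xi):=L\bigl((b+v(\xi))|\xi|^\alpha\bigr)-L(b|\xi|^\alpha)=\sum_{n\ge1}w_n(\xi)v(\xi)^n,\qquad w_n=\chi\,\frac{|\xi|^{n\alpha}L^{(n)}(b|\xi|^\alpha)}{n!}.
\]
Since $L$ is holomorphic and bounded in the right half-plane, Cauchy's estimates give $\|w_n\|_{C^3}\le C^n$. Hence $[D]_\alpha\le C\delta$. The function in the statement equals $L(b|\xi|^\alpha)+D(\xi)+D(-\xi)$. It takes the value $1$ at the origin, and it is the Fourier transform of $p+\pi^{-1}\operatorname{Re}\widehat D$, which is positive for small $\delta$.
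\end{proof}

For an arbitrary admissible operation, $\gamma$ is only locally Lipschitz. To handle it we use the following theorem, proved in Section~\ref{sec22}.

\begin{theorem}\label{loop}
Let $\Gamma:[0,1]\to\C$ be $1$-Lipschitz with $\Gamma(0)=\Gamma(1)=0$. There is a continuous nondecreasing $u:\R\to[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, such that
\[
|\widehat{\Gamma\circ u}(x)|\le C(1+|x|)^{-3/2}\qquad(x\in\R),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proposition}\label{heavy}
An admissible operation $\Phi_h$ fails to characterize $\cM_{L,\alpha}$ in each of the following cases:
\begin{enumerate}
\item $\alpha<2$, and $h$ is $C^3$ near some $t_0\in(0,1)$;
\item $\alpha\le1$, and $h$ is convex;
\item $\alpha\le\frac12$.
\end{enumerate}
\end{proposition}

\begin{proof}
In cases (2) and (3) let $t_0=\frac12$. For each small $\varepsilon>0$ we find a nonconstant continuous $\tau:\R\to(0,1)$, equal to $t_0$ outside $[1,2]$, such that $v_j=\gamma_j\circ\tau-\gamma_j(t_0)$ satisfies $[v_j]_\alpha\le C\varepsilon$ for $j=1,2$. Lemmas~\ref{perturb} and~\ref{reduce} then finish the proof.

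(1) Take $\tau=t_0+\varepsilon\chi$, where $\chi\ne0$ is smooth and supported in $[1,2]$. Then $\|v_j\|_{C^3}\le C\varepsilon$.

(2) Take $\tau=t_0+\varepsilon\Lambda$, where $\Lambda$ is a tent function on $[1,2]$. Since $\gamma_j'$ has bounded variation near $t_0$, the total variation of $v_j'$ is at most $C\varepsilon$. Hence $|\widehat v_j(x)|\le C\varepsilon(1+|x|)^{-2}$.

(3) Monotonicity and homogeneity of $H$ give
\[
h(t')\le\max\Bigl\{\frac{t'}t,\frac{1-t'}{1-t}\Bigr\}h(t)\qquad(0<t,t'<1),
\]
so $\gamma$ is Lipschitz near $t_0$. Identify $\R^2$ with $\C$. The loop $\gamma(t_0+\varepsilon\min\{s,1-s\})-\gamma(t_0)$, $0\le s\le1$, is $C\varepsilon$-Lipschitz. Divide it by $C\varepsilon$, let $u$ be given by Theorem~\ref{loop}, and take $\tau=t_0+\varepsilon\min\{u,1-u\}$. Then $[v_1+iv_2]_{1/2}\le C\varepsilon$, and the same bound holds for the real and imaginary parts.
\end{proof}

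\begin{proof}[Proof of the negative statements in Theorem~\ref{thmA} and of Theorem~\ref{thmB}(1)]
By Propositions~\ref{analytic} and~\ref{heavy}, only associative operations remain. Bohnenblust's theorem \cite{Boh40} states that an associative, symmetric, nondecreasing operation $H$ on $[0,\infty)$ that is homogeneous of degree one, with $H(0,1)=1$, is either $\max\{a,b\}$ or $(a^p+b^p)^{1/p}$ for some $p>0$. In both cases $h$ is real-analytic on $(0,\frac12)$, so the two propositions apply.
\end{proof}

\subsection{Reparametrizing a Lipschitz loop}\label{sec22}

We use the following theorem, formerly the Koml\'os conjecture.

\begin{theorem}[{Guo--Fang--Lu \cite{GFL26}; see also \cite{KL26}}]\label{komlos}
There is an absolute constant $C$ such that, for all $d,N$ and all $v_1,\dots,v_N\in\R^d$ of Euclidean norm at most $1$, some signs $\sigma_q=\pm1$ satisfy $\|\sum_q\sigma_qv_q\|_\infty\le C$.
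\end{theorem}

\begin{lemma}\label{signs}
Let $\phi_1,\dots,\phi_N\in L^2(\R)$ be supported in $[-14,14]$, with $\|\phi_q\|_2\le\delta$. Then some signs satisfy $\sup_x|\sum_q\sigma_q\widehat\phi_q(x)|\le C\delta$, where $C$ is absolute.
\end{lemma}

\begin{proof}
There are finitely many choices of signs, so truncation extends Theorem~\ref{komlos} to vectors in $\ell^2$. Parseval's identity on $[-5\pi,5\pi]$ gives $\sum_{m\in\mathbb Z}|\widehat\phi_q(m/5)|^2\le10\pi\delta^2$. Treating real and imaginary parts as separate coordinates, we obtain signs for which $\phi=\sum_q\sigma_q\phi_q$ satisfies $|\widehat\phi(m/5)|\le C\delta$ for all $m$. Fix a smooth $\chi$ supported in $[-15,15]$ and equal to $1$ on $[-14,14]$. Multiplying the Fourier series of $\phi$ by $\chi$ gives
\[
\widehat\phi(x)=\frac1{10\pi}\sum_m\widehat\phi(m/5)\,\widehat\chi(x-m/5),
\]
and the claim follows from the rapid decay of $\widehat\chi$.
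\end{proof}

\begin{proof}[Proof of Theorem~\ref{loop}]
We traverse the loop with pauses. The pauses are inserted from fine scales to coarse ones. They leave room to shift the pieces between them, and the shifts are chosen from coarse scales to fine ones.

\emph{Step 1: placements and energy.} A \emph{placement} is a map $\theta:[0,1]\to\R$ such that $\theta(s)-s$ is a nondecreasing step function with finitely many jumps. Values at the jumps are ignored. For an interval $Q\subset[0,1]$, let $G_{\theta,Q}$ equal $\Gamma'(s)$ at the point $\theta(s)$ for $s\in Q$, and $0$ outside $\theta(Q)$. Write $G_\theta=G_{\theta,[0,1]}$. The function $u_\theta(\xi)=|\{s:\theta(s)\le\xi\}|$ is nondecreasing and $1$-Lipschitz, and
\begin{equation}\label{deriv}
(\Gamma\circ u_\theta)'=G_\theta\quad\text{a.e.}
\end{equation}
For integers $k$ put
\[
\lambda_k=2^{-k/2},\qquad \psi_k=\frac{\mathbf 1_{[0,2\lambda_k]}-\mathbf 1_{[-2\lambda_k,0]}}{4\lambda_k},\qquad E_k(\theta,Q)=\|\psi_k*G_{\theta,Q}\|_2^2 .
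\]
Note that $\sum_{k\ge l}\lambda_k<4\lambda_l$. The energy $E_k(\theta,Q)$ is at most $|Q|$ and is continuous in the endpoints of $Q$. It does not change if a constant is added to $\theta$ on $Q$.

With $\sinc y=(\sin y)/y$, we have $\widehat\psi_k(x)=i\sinc(\lambda_kx)\sin(\lambda_kx)$. Hence $\sum_k|\widehat\psi_k(x)|^2\le\sum_k\min\{(\lambda_kx)^2,(\lambda_kx)^{-2}\}\le4$, and Plancherel's theorem gives
\begin{equation}\label{total}
\sum_kE_k(\theta,[0,1])\le4.
\end{equation}
Suppose that a point cuts $Q$ into $Q'$ and $Q''$. The functions $\psi_k*G_{\theta,Q'}$ and $\psi_k*G_{\theta,Q''}$ are bounded by $1$, and their supports overlap within an interval of length $4\lambda_k$. Thus
\begin{equation}\label{cut}
|E_k(\theta,Q)-E_k(\theta,Q')-E_k(\theta,Q'')|\le8\lambda_k.
\end{equation}

\emph{Step 2: inserting pauses.} Fix $K\ge1$ and let $\vartheta_{K+1}(s)=s$. For $k=K,K-1,\dots,1$ in turn, cut $[0,1]$ from left to right into $n_k+1$ intervals $Q$, so that $E_k(\vartheta_{k+1},Q)=68\lambda_k$ for the first $n_k$ of them and $E_k(\vartheta_{k+1},Q)\le68\lambda_k$ for the last. This is possible by continuity and the bound $E_k\le|Q|$. Call the $n_k$ division points the \emph{cuts of level $k$}. Obtain $\vartheta_k$ from $\vartheta_{k+1}$ by adding a jump of size $8\lambda_k$ at each of them, keeping $\vartheta_k(0)=0$.

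Put $\theta_0=\vartheta_1$ and $N_k=n_1+\dots+n_k$. Let $\cP_k$ be the partition of $[0,1]$ by all cuts of levels $1,\dots,k$. On each $Q\in\cP_k$ the difference $\theta_0-\vartheta_{k+1}$ is constant, and $Q$ lies in one of the intervals chosen at level $k$. Two applications of \eqref{cut} give
\begin{equation}\label{cell}
E_k(\theta_0,Q)=E_k(\vartheta_{k+1},Q)\le84\lambda_k\qquad(Q\in\cP_k).
\end{equation}
Next use \eqref{cut} to refine the intervals of level $k$ to $\cP_k$, and then to merge the intervals of $\cP_k$. This yields
\[
68n_k\lambda_k\le\sum_{Q\in\cP_k}E_k(\theta_0,Q)+8N_k\lambda_k\le E_k(\theta_0,[0,1])+16N_k\lambda_k .
\]
Let $S=\sum_{k=1}^Kn_k\lambda_k$, so that $\sum_{k=1}^KN_k\lambda_k\le4S$. Summing over $k$ and using \eqref{total}, we get $68S\le4+64S$. Thus $S\le1$, and $\theta_0$ takes values in $[0,9]$ for every $K$.

\emph{Step 3: shifting the pieces.} For $k=1,\dots,K$ we set
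\[
\theta_k=\theta_{k-1}+\sigma_{k,Q}\lambda_k\quad\text{on each }Q\in\cP_k,
\]
with signs $\sigma_{k,Q}$ to be chosen. Consider a cut, and let $l$ be the least level at which it occurs. The jump of $\theta_0$ there is at least $8\lambda_l$, and the shifts change it by at most $2\sum_{k\ge l}\lambda_k<8\lambda_l$. Hence each $\theta_k$ is a placement, whatever the signs. It takes values in $[-3,12]$, because $\sum_{k\ge1}\lambda_k<3$.

Given $\theta_{k-1}$, put $\phi_{k,Q}=\psi_k*G_{\theta_{k-1},Q}$ for $Q\in\cP_k$. These functions are supported in $[-14,14]$. Since $\theta_{k-1}-\theta_0$ is constant on $Q$, \eqref{cell} gives $\|\phi_{k,Q}\|_2^2\le84\lambda_k$. By Lemma~\ref{signs} we may choose the signs so that
\begin{equation}\label{balance}
\sup_x\Bigl|\sum_{Q\in\cP_k}\sigma_{k,Q}\widehat\phi_{k,Q}(x)\Bigr|\le C\lambda_k^{1/2}.
\end{equation}
For $0\le k\le K$ define
\[
I_k(x)=\sinc(\lambda_{k-1}x)\sinc(\lambda_kx)\,\widehat G_{\theta_k}(x).
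\]
We have
\[
\widehat G_{\theta_k}(x)=\cos(\lambda_kx)\,\widehat G_{\theta_{k-1}}(x)+i\sin(\lambda_kx)\sum_{Q\in\cP_k}\sigma_{k,Q}\widehat G_{\theta_{k-1},Q}(x)
\]
and $\sinc(\lambda_kx)\cos(\lambda_kx)=\sinc(\lambda_{k-2}x)$. Therefore
\[
I_k(x)-I_{k-1}(x)=\sinc(\lambda_{k-1}x)\sum_{Q\in\cP_k}\sigma_{k,Q}\widehat\phi_{k,Q}(x).
\]
Since $|I_0(x)|\le x^{-2}$, it follows from \eqref{balance} that, for $|x|\ge1$,
\begin{equation}\label{IK}
|I_K(x)|\le x^{-2}+C\sum_{k\ge1}\lambda_k^{1/2}\min\Bigl\{1,\frac1{\lambda_k|x|}\Bigr\}\le C|x|^{-1/2}.
\end{equation}

\emph{Step 4: the limit.} Carry out this construction for each $K$. By the Arzel\`a--Ascoli theorem, a subsequence of the functions $u_{\theta_K}$ converges uniformly. The limit $u$ is continuous and nondecreasing, equals $0$ on $(-\infty,-3]$, and equals $1$ on $[12,\infty)$. For fixed $x$, the two $\sinc$ factors in $I_K(x)$ tend to $1$. Hence \eqref{deriv} and \eqref{IK} give $|\widehat{\Gamma\circ u}(x)|\le C|x|^{-3/2}$ for $|x|\ge1$. Also $|\widehat{\Gamma\circ u}|\le15$ everywhere. An affine change of variable taking $[-3,12]$ to $[1,2]$ completes the proof.
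\end{proof}

\section{Positive results for $\alpha>1/2$}\label{sec3}

Suppose that
\begin{equation}\label{profile}
h(0)=1,\qquad h(1-t)=h(t),\qquad |h(t)-h(t')|\le\tfrac12|t-t'|.
\end{equation}
Then $\frac34\le h\le\frac54$. With $t=a/(a+b)$, the derivatives $\partial_aH=h(t)+(1-t)h'(t)$ and $\partial_bH=h(t)-th'(t)$ are at least $\frac14$ wherever they exist. Thus $\Phi_h$ is admissible and strictly increasing.

Both members of any solution belong to the set $\cK$ of real characteristic functions $f$ with $f(\xi)\ge L(|\xi|^\alpha)$. For such $f$ we have $1-f(\xi)\le|L'(0)||\xi|^\alpha$. If $X$ has characteristic function $f\in\cK$, the truncation inequality gives
\begin{equation}\label{tail}
\mathbb P(|X|>x)\le\frac x2\int_{-2/x}^{2/x}(1-f(\xi))\,d\xi\le Cx^{-\alpha}\qquad(x>0).
\end{equation}
The corresponding laws are therefore tight, and $\cK$ is compact under locally uniform convergence.

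\begin{proposition}\label{convex}
If $\alpha>1$, then some admissible operation with convex profile characterizes $\cM_{L,\alpha}$.
\end{proposition}

\begin{proof}
Enumerate the rationals in $(0,1)$ as $q_1,q_2,\dots$, and let
\[
h(t)=1+\frac14\sum_{n\ge1}2^{-n}\bigl(|t-q_n|+|1-t-q_n|-1\bigr).
\]
This function is convex, satisfies \eqref{profile}, and has a corner at every $q_n$. By \eqref{tail}, the laws in any solution have finite first moments, so $a_1,a_2,\tau$ are $C^1$ on $(0,\infty)$. If $\tau'$ were nonzero somewhere, \eqref{curve} and the inverse function theorem would make $h$ of class $C^1$ on an interval. Hence $\tau$ is constant, and Lemma~\ref{reduce} applies.
\end{proof}

To reach every $\alpha>\frac12$, we show that $\cK$ is too small to parametrize an arc of a typical curve $\gamma$.

\begin{lemma}\label{entropy}
Let $\alpha>\frac12$ and let $R\ge1$ be an integer. For each integer $n\ge2$ there is a set of at most $e^{Cn\log n}$ functions such that every $f\in\cK$ is within $Cn^{-\alpha-1/2}\sqrt{\log n}$ of one of them, uniformly on $[0,R]$. Here $C$ depends only on $L,\alpha,R$.
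\end{lemma}

\begin{proof}
Write $f(\xi)=\int_{[0,\infty)}\cos(x\xi)\,\mu(dx)$, where $\mu$ is the law of $|X|$. We replace $\mu$ by a measure with $O(n)$ atoms. By \eqref{tail}, discarding the part on $(n^2,\infty)$ costs at most $Cn^{-2\alpha}\le Cn^{-\alpha-1/2}$.

Let $d=6Rn$. By Carath\'eodory's theorem, some positive measure on $[0,n]$ with at most $d+1$ atoms has the same moments of orders $0,\dots,d-1$ as $\mu|_{[0,n]}$. By Taylor's formula, this replacement costs at most $2(Rn)^d/d!\le2(e/6)^d$.

The part on $(n,n^2]$ has mass $w\le Cn^{-\alpha}$. If $w>0$, draw $n$ independent points from its normalization and give each the weight $w/n$. Apply Hoeffding's inequality and a union bound on a grid of mesh $n^{-3}$ in $[0,R]$. For some outcome, the error at every grid point is at most $Cw\sqrt{(\log n)/n}$. The error is $2wn^2$-Lipschitz in $\xi$, so a bound of the same form holds on all of $[0,R]$.

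Finally, round the $O(n)$ positions in $[0,n^2]$ and weights in $[0,1]$ down to multiples of $n^{-4}$. This costs $O(n^{-3})$ and leaves at most $e^{Cn\log n}$ possibilities.
\end{proof}

\begin{theorem}\label{generic}
Let $1\le r<\alpha+\frac12$, and let $\mathcal H$ be the set of $h\in C^r[0,1]$ that satisfy \eqref{profile} and $\|h'\|_\infty<\frac12$. Then $\Phi_h$ characterizes $\cM_{L,\alpha}$ for all $h$ in a dense $G_\delta$ subset of $\mathcal H$.
\end{theorem}

\begin{proof}
The set $\mathcal H$ is nonempty and open in a closed affine subspace of $C^r[0,1]$, so it is a Baire space. Let $J\subset(0,\frac12)$ be a nondegenerate closed interval with rational endpoints, and let $R\ge2$ be an integer. Denote by $B_{J,R}$ the set of $h\in\mathcal H$ that have a solution with $\tau([1/R,R])\supset J$.

Interchanging $f_1$ and $f_2$ replaces $\tau$ by $1-\tau$. So, by Lemma~\ref{reduce}, every $h\in\mathcal H$ for which $\Phi_h$ does not characterize $\cM$ lies in some $B_{J,R}$. It suffices to show that each of these countably many sets is closed with empty interior.

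The function $L^{-1}$ is Lipschitz on $[L(R^\alpha),1]$, and $a_1+a_2\ge\frac45$ for every solution. Let $(f_1,f_2)$ and $(\tilde f_1,\tilde f_2)$ be solutions for $h,\tilde h\in\mathcal H$. By \eqref{curve}, at every point of $[1/R,R]$,
\begin{equation}\label{lip}
|\tau-\tilde\tau|+|h(\tau)-\tilde h(\tilde\tau)|\le C\max_j|f_j-\tilde f_j|.
\end{equation}
Suppose that $h_n\in B_{J,R}$ and $h_n\to h\in\mathcal H$. By compactness of $\cK$, a subsequence of the corresponding solutions converges to a solution for $h$. By \eqref{lip}, the functions $\tau_n$ converge uniformly on $[1/R,R]$ along this subsequence, so $h\in B_{J,R}$. Thus $B_{J,R}$ is closed.

Now suppose that $h$ is an interior point of $B_{J,R}$. Fix a smooth $\chi$ supported in $(0,1)$ with $\chi(\frac12)=1$. Divide $J$ into $M$ equal intervals with midpoints $t_1,\dots,t_M$, and let $\chi_i$ be the copy of $\chi$ obtained by mapping $[0,1]$ affinely onto the $i$th interval. For $\sigma\in\{0,1\}^M$ put
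\[
h_\sigma(t)=h(t)+\delta M^{-r}\sum_{i=1}^M\sigma_i\bigl(\chi_i(t)+\chi_i(1-t)\bigr).
\]
Then $\|h_\sigma-h\|_{C^r}\le C\delta$ uniformly in $M$ and $\sigma$. Fix $\delta>0$ so small that every $h_\sigma$ lies in $B_{J,R}$, and choose for each $\sigma$ a solution that witnesses this.

Apply Lemma~\ref{entropy} with $n=\lfloor M/\log^2M\rfloor$. For large $M$ we have $e^{2Cn\log n}<2^M$. Hence there are $\sigma\ne\tilde\sigma$ whose solutions differ on $[0,R]$ by at most $CM^{-\alpha-1/2}\log^6M$. Choose $i$ with $\sigma_i\ne\tilde\sigma_i$, and $\xi\in[1/R,R]$ with $\tau(\xi)=t_i$. By \eqref{lip},
\[
\delta M^{-r}=|h_\sigma(t_i)-h_{\tilde\sigma}(t_i)|
\le|h_\sigma(\tau(\xi))-h_{\tilde\sigma}(\tilde\tau(\xi))|+\tfrac12|\tau(\xi)-\tilde\tau(\xi)|
\le CM^{-\alpha-1/2}\log^6M .
\]
This is false for large $M$, because $r<\alpha+\frac12$.
\end{proof}

Proposition~\ref{convex} and Theorem~\ref{generic} complete the proof of Theorem~\ref{thmA}.

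\begin{remark}
\begin{enumerate}
\item The exponent $\frac32$ in Theorem~\ref{loop} is optimal. A larger exponent would extend Proposition~\ref{heavy}(3) to some $\alpha>\frac12$, contrary to Theorem~\ref{generic}.
\item Question 4.14 of \cite{Koi26} allows complex-valued factors. Our counterexamples apply to every extension of an admissible operation to complex arguments. Conversely, if $\Phi$ characterizes $\cM$, extend it by $0$ to $[0,1]^2$ and put
\[
\widetilde\Phi(z,w)=\Phi\bigl((\operatorname{Re}z)^+,(\operatorname{Re}w)^+\bigr)+i\bigl((\operatorname{Im}z)^2+(\operatorname{Im}w)^2\bigr),\qquad|z|,|w|\le1.
\]
This continuous extension is positive only when $z,w>0$. It therefore characterizes $\cM$ among all characteristic functions.
\end{enumerate}
\end{remark}

\section{A positive result for lacunary perturbations of Kac's operation}\label{sec4}

We now prove Theorem~\ref{thmB}(2). The idea is that a solution is more regular than its profile. Indeed, $n$ derivatives of $h$ control $2n+2$ derivatives of $f_j$ at the origin, and hence everywhere. A nonconstant $\tau$ would pass this gain back to $h$ on an interval, which for a lacunary series forces analyticity.

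Let $\omega=(\omega_n)_{n\ge1}$ be nondecreasing with $\omega_n\ge1$. We say that a smooth map $F$ between open subsets of Euclidean spaces is \emph{of class $\cE(\omega)$} on a compact set if there is $C$ such that, on that set,
\[
|\partial^\beta F|/\beta!\le C^n\omega_n^{n-1}\qquad(|\beta|=n\ge1).
\]
Real-analytic maps are of class $\cE(\omega)$. The class is closed under composition, and under local inversion where the derivative is invertible; compare \cite{Kom79}. To see this, fix $n$ and a base point $p$, and replace $F$ by $\omega_n(F(p+\cdot/\omega_n)-F(p))$. This rescaling commutes with composition and inversion, and it preserves first derivatives. After it, the Taylor coefficients of each order $i\le n$ are at most $C^i$. Cauchy's method of majorants, applied to the Taylor polynomials of degree $n$, gives bounds of the same form for the composition or inverse, with a constant independent of $n$ and $p$.

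\begin{proof}[Proof of Theorem~\ref{thmB}(2)]
The function \eqref{lac} is smooth on $\R$ and satisfies \eqref{profile}. Since $|c_k|\le1$, the upper limit in the statement is at most $1$. If it is less than $1$, then $h$ is real-analytic, and $\Phi_h$ does not characterize $\cM$ by Proposition~\ref{analytic}.

Conversely, suppose that there is a solution with $\tau$ nonconstant. We show that the upper limit is less than $1$. Put
\[
m_n=\frac1{n!}\sum_k|c_k|\nu_k^n,\qquad \omega_0=\omega_1=1,\qquad\omega_n=\max\{\omega_{n-1},m_n^{1/(n-1)}\}\quad(n\ge2).
\]
Then $h$ is of class $\cE(\omega)$ on every compact set. Below, constants may depend on $h$ and on the solution, but not on $n$.

\emph{Step 1: all moments are finite.} Let $X_j$ have characteristic function $f_j$, and put $\mu_{j,n}=\bE X_j^{2n}/(2n)!$. Since $1-f_j\le\xi^2$, Fatou's lemma shows that $b_j:=\mu_{j,1}$ is finite. Thus $a_j(\xi)\to b_j$ as $\xi\to0$, and $H(b_1,b_2)=1$. Write
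\[
z=-\xi^2,\qquad f_j(\xi)=1+z\bigl(b_j+Y_j(z)\bigr),
\]
so that $Y_j(z)\to0$ as $z\uparrow0$. The equation $H(a_1,a_2)=1$ becomes
\begin{equation}\label{Psi}
\Psi(z,Y_1,Y_2)=0,\qquad
\Psi(z,y_1,y_2)=H\Bigl(\frac{b_1+y_1}{1+z(b_1+y_1)},\frac{b_2+y_2}{1+z(b_2+y_2)}\Bigr)-1.
\end{equation}
Formula \eqref{normal} defines $H$ smoothly on the half-plane $a+b>0$. Hence $\Psi$ is smooth near the origin and of class $\cE(\omega)$ there. Moreover $\Psi(0)=0$ and $d_j:=\partial_{y_j}\Psi(0)\ge\frac14$.

Suppose that $\mu_{1,n}$ and $\mu_{2,n}$ are finite for some $n\ge1$. The Taylor remainder of the cosine has the form
\[
\cos y-\sum_{i=0}^n\frac{(-y^2)^i}{(2i)!}=(-y^2)^{n+1}\rho(y),
\]
where $\rho\ge0$ is continuous, $\rho(0)>0$, and $y^2\rho(y)$ is bounded. Consequently
\[
Y_j=P_j(z)+z^nr_j(z),\qquad P_j(z)=\sum_{i=1}^{n-1}\mu_{j,i+1}z^i,\qquad r_j(z)=\bE\bigl[X_j^{2n+2}\rho(\xi X_j)\bigr]\ge0,
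\]
and $zr_j(z)\to0$ by dominated convergence. By \eqref{Psi} and the mean value theorem,
\[
-\Psi(z,P_1(z),P_2(z))=z^n\sum_{j=1}^2(d_j+o(1))\,r_j(z)\qquad(z\uparrow0).
\]
The left side is smooth in $z$ and is $o(|z|^{n-1})$, so it is $O(|z|^n)$. Since $r_j\ge0$ and $d_j>0$, both $r_j$ stay bounded. Fatou's lemma now gives $\mu_{j,n+1}<\infty$. By induction all moments are finite. Moreover, \eqref{Psi} holds as an identity of formal power series, with $Y_j=\sum_{i\ge1}\mu_{j,i+1}z^i$.

\emph{Step 2: growth of the moments.} Fix $n\ge1$ and consider the formal series
\[
W(z)=\omega_n\,(Y_1+Y_2)(z/\omega_n),
\]
whose coefficients are nonnegative. Rescale \eqref{Psi} in the same way, and move everything except the terms $d_1Y_1+d_2Y_2$ to the other side. Since $\Psi$ is of class $\cE(\omega)$, we obtain
\[
W\le4Cz+4\sum_{i\ge2}C^i(z+W)^i
\]
coefficientwise up to order $n$. The coefficient of $z^l$ on the right involves only coefficients of $W$ of order less than $l$. By induction on $l$, the series $W$ is dominated up to order $n$ by the solution, vanishing at $0$, of the corresponding equality. That solution does not depend on $n$, and it is analytic at $0$ by the implicit function theorem. Comparing coefficients of $z^n$ gives
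\[
\mu_{j,n+1}\le C^n\omega_n^{n-1}.
\]
In particular, $\mu_{j,l}\le C^l\omega_{l-1}^{l-1}$ for all $l\ge1$. For odd orders, the Cauchy--Schwarz inequality gives $\bE|X_j|^{2l+1}/(2l+1)!\le(2\mu_{j,l}\mu_{j,l+1})^{1/2}$. Therefore
\[
\frac{\|f_j^{(n)}\|_\infty}{n!}\le\frac{\bE|X_j|^n}{n!}\le C^n\omega_{n-1}^{(n-1)/2}\qquad(n\ge1).
\]
That is, $f_1$ and $f_2$ are of class $\cE(\omega')$, where $\omega_n'=\omega_{n-1}^{1/2}$.

\emph{Step 3: back to the profile.} Since $\tau$ is smooth and nonconstant, $\tau'$ has no zero on some compact interval in $(0,\infty)$. There $\tau$ and $1/(a_1+a_2)$ are analytic functions of $(\xi,f_1,f_2)$, so they are of class $\cE(\omega')$. By \eqref{curve}, the same holds for $h=(a_1+a_2)^{-1}\circ\tau^{-1}$ on a nondegenerate interval $J$. Thus
\begin{equation}\label{local}
\sup_J|h^{(n+1)}|\le(n+1)!\,C^{n+1}\omega_n^{n/2}.
\end{equation}

\emph{Step 4: lacunarity.} We use a standard argument for lacunary series; compare \cite[Chapter V]{Zyg59}. Fix a smooth $\chi\ge0$ supported in $J$ with $\int\chi=1$. The frequencies of $h^{(n+1)}$ are $\pm\nu_l$, with coefficients of modulus $\frac12|c_l|\nu_l^{n+1}$. Any frequency $\nu=\pm\nu_l$ other than $\nu_k$ satisfies $|\nu-\nu_k|\ge\frac12\max\{\nu_k,\nu_l\}$. Hence there is $k_0$ such that
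\[
\sum_{\nu\ne\nu_k}|\widehat\chi(\nu-\nu_k)|\le\tfrac12\qquad(k>k_0).
\]
Let $A_n=\max_l|c_l|\nu_l^{n+1}$, attained at $l=k$. If $k\le k_0$, then $A_n\le\nu_{k_0}^{n+1}$. If $k>k_0$, then integrating $h^{(n+1)}$ against $\chi(t)e^{-i\nu_kt}$ gives $A_n\le4\sup_J|h^{(n+1)}|$. Since $\sum_l\nu_l^{-1}<1$, in both cases \eqref{local} yields
\[
m_n\le A_n/n!\le C^n\omega_n^{n/2}\qquad(n\ge1).
\]
It follows that $m_i^{1/(i-1)}\le C\omega_n^{3/4}$ for $3\le i\le n$. After enlarging $C$ to cover $i=2$, we get $\omega_n\le C\omega_n^{3/4}$. So $\omega$ is bounded, and $m_n\le B^n$ for some $B$ and all $n\ge1$. Finally,
\[
|c_k|\bigl(e^{\nu_k/(2B)}-1\bigr)\le\sum_{n\ge1}\frac{m_n}{(2B)^n}\le1,
\]
and therefore $\limsup_k|c_k|^{1/2^k}\le e^{-\pi/(2B)}<1$.
\end{proof}

\subsection{The Gaussian exception and some open questions}

Multiplication is admissible for the Gaussian family, and it characterizes that family by \cite{Cra36}. Together with Theorems~\ref{thmA} and~\ref{thmB}, this gives the following.

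\begin{corollary}
Consider the symmetric stable families $\{e^{-a|\xi|^\alpha}:a\ge0\}$ and the Linnik families $\{(1+a|\xi|^\alpha)^{-1}:a\ge0\}$, where $0<\alpha\le2$. Exactly two of them, the Gaussian and the Laplace family, are characterized by an admissible operation of class $C^\infty$. Only the Gaussian family is characterized by an admissible operation that is associative or real-analytic.
\end{corollary}

Two quantitative questions remain open.

\begin{question}
Let $\frac12<\alpha<2$. What is the supremum of the $r$ for which an admissible operation of class $C^r$ characterizes $\cM_{L,\alpha}$? By Theorem~\ref{thmA} it lies in $[\alpha+\frac12,3]$. Is it $\frac32$ for the Cauchy family?
\end{question}

\begin{question}
Let $\Phi_h$ be a characterizing operation from Theorem~\ref{thmB}(2), and suppose that $\Phi_h(f_1,f_2)$ is uniformly within $\delta$ of $(1+\xi^2)^{-1}$. How close must $f_1$ and $f_2$ be to the Laplace family, in terms of $\delta$ and $(c_k)$?
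\end{question}

\end{document}
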